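# Three Nodes Attain the Best Chernoff Information per Node, up to a Constant, for Any Two Zero-Mean Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Wang and Yuan showed that the Chernoff information between two Gaussian trees one grafting operation apart is carried by three nodes. In this paper we determine how much of this reduction survives for arbitrary nonsingular zero-mean Gaussian trees. We prove that, at any fixed Chernoff parameter and whichever nodes are already observed, $u$ further nodes add at most $18u$ times as much information as the best three. Hence some three nodes attain the largest Chernoff information per observed node up to an absolute constant. A greedy choice of triples also gives a constant-factor approximation to node selection, which we show is NP-hard. For unit-variance trees differing in $k$ weighted edges, some three nodes retain a fraction $1/(5k)$ of the full Chernoff information. The constant $5$ improves to the optimal $2$ as the three-node information tends to zero. Examples show that two nodes do not suffice. With binary variables, unequal means or general covariances, even all nodes but one may retain an arbitrarily small fraction.

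## I. Introduction

Gaussian trees describe the dependence among many variables with one parameter per edge. When one of two such models generates a sequence of independent samples, the optimal error exponent for deciding between them is their Chernoff information. If each observed variable has a cost, one needs to know how much of this exponent a few nodes can supply.

Li, Wei, Wang and Yuan [1] settled this for unit-variance trees related by one grafting operation: three nodes supply all of it. They also proposed to divide Chernoff information by the number of measurements. Their later work [2] treats two successive grafts, chains of independent grafts and optimal dense linear maps. The reduced trees in [2] grow with the number of grafts, and for unrelated trees the reduction may remove no node.

The closest result for unrelated trees is due to Daskalakis and Pan [3]. They found a common factorization of any two tree models into factors of at most six variables. They deduced that the squared Hellinger distance is at most a sum over $N$ marginals of that size, where $N$ is the number of nodes. Their argument compares small sets with the full observation. It does not compare them with an arbitrary subset of nodes, whose marginals need not be trees.

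Choosing nodes to maximize Chernoff information is also known as sensor selection. For general Gaussian hypotheses, Bajović, Sinopoli and Xavier [4] proved that the problem is NP-hard and that its objective is not submodular, and they gave heuristics. For equal means and different covariances, Coutino, Chepuri and Leus [5] obtained local optimality guarantees. To our knowledge, no constant-factor guarantee was known for two trees.

Our results concern any two nonsingular zero-mean Gaussian trees, with no bound on degrees or condition numbers. Let $c_s$ be the largest Chernoff information of at most $s$ nodes. We first prove a three-node inequality that takes the place of submodularity. It gives

$$\frac{c_3}{3}\ \ge\ \frac1{54}\cdot\frac{c_u}{u}\qquad\text{for every }u\ge1,$$

and a polynomial-time constant-factor approximation to $c_s$. For unit-variance trees differing in $k$ weighted edges, the worst-case fraction retained by the best $s\ge3$ nodes is $\Theta(\min\{1,s/k\})$. For $s=3$ it is exactly $1/(2k)$ in the limit $c_3\to0$. We then construct examples showing that triples cannot be replaced by pairs, and that the Gaussian, equal-mean and tree assumptions cannot be dropped.

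Several tools are borrowed. We use the entropy decomposition of Chow and Liu [6] and a variant of Brualdi's bijective basis exchange [7]. Paying for an exchanged edge with conditional mutual informations follows Bhattacharyya, Gayen, Price and Vinodchandran [8]. The greedy recursion is that of [9] and [10].

Section II gives the model. Section III develops the three-node inequality. Section IV presents its consequences and the examples, and Section V concludes. Proofs are in the appendices.

## II. System Model

Let $V=\{1,\dots,N\}$ with $N\ge3$. A *Gaussian tree* is a distribution $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, together with a tree $(V,E)$ such that $(\Sigma^{-1})_{ab}=0$ for distinct nonadjacent $a,b$. It has the Markov property: two sets separated by a node are independent given that node.

The tree is *normalized* if all variances are $1$, as in [1]. Each edge then has a weight in $(-1,1)$, and each correlation is the product of the weights along the corresponding path. Zero weights are allowed. A *grafting operation* moves one end of an edge, keeping its weight, so that the result is again a tree. We assume normalization only where stated.

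Fix Gaussian trees $\mathbf G_1,\mathbf G_2$ with covariances $\Sigma_1,\Sigma_2$ and edge sets $E_1,E_2$. For positive definite $X,Y$ and $\lambda\in[0,1]$, put

$$\Phi_\lambda(X,Y)=\tfrac12\big(\ln|\lambda X+(1-\lambda)Y|-\lambda\ln|X|-(1-\lambda)\ln|Y|\big).$$

This function is nonnegative, concave in $\lambda$, and zero at $\lambda=0,1$. For $A\subseteq V$, let $f_{j,A}$ and $\Sigma_{j,A}$ be the density and covariance of $x_A$ under $\mathbf G_j$. Define

$$C_\lambda(A)=-\ln\int f_{1,A}^{1-\lambda}f_{2,A}^{\lambda}=\Phi_\lambda(\Sigma_{1,A},\Sigma_{2,A}),\qquad C_\lambda(\emptyset)=0,$$

$$CI(A)=\max_{0\le\lambda\le1}C_\lambda(A),\qquad c_s=\max_{|A|\le s}CI(A).$$

Thus $c_s/s$ is the normalized Chernoff information of [1] when $s$ nodes are observed in each sample. Exchanging the trees replaces $\lambda$ by $1-\lambda$.

If $e^{t_i}$ are the eigenvalues of $\Sigma_{1,A}\Sigma_{2,A}^{-1}$, then

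$$C_\lambda(A)=\tfrac12\sum_i\big[\ln(1-\lambda+\lambda e^{t_i})-\lambda t_i\big]\le\tfrac1{16}\sum_i t_i^2. \tag{1}$$

The inequality holds because each bracket and its derivative vanish at $t_i=0$, while its second derivative is at most $1/4$.

The gain from observing $A$ in addition to $S$ is

$$C_\lambda(A\mid S)=C_\lambda(A\cup S)-C_\lambda(S).$$

For disjoint $A,S$, we write $\Sigma_{j,A|S}$ for the conditional covariance of $x_A$ given $x_S$. Mutual information under $\mathbf G_1$ is denoted by $I_1$.

## III. Propositions that reduce a set of nodes to three nodes

### A. Detecting a broken conditional independence

**Proposition 1.** Gains are nonnegative: $C_\lambda(A\mid S)\ge0$. Moreover, let $0<\lambda\le1/2$, and let $a,b,c\notin S$ be distinct. If $x_a$ and $x_c$ are independent given $(x_b,x_S)$ under $\mathbf G_2$, then

$$\lambda\, I_1(a;c\mid b,S)\le 2\,C_\lambda(\{a,b,c\}\mid S). \tag{2}$$

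The constant in (2) stays fixed as correlations approach $\pm1$. This is why our bounds need no restriction on the weights.

### B. Shortening the edges of one tree along another

**Proposition 2.** Let $\mathcal T$ be a tree, let $A\subseteq B$ be nonempty sets of its nodes, and let $F_1$ be any tree with node set $B$. One can assign to each edge $ab\in F_1$ two distinct nodes $a',b'\in B$ such that:

1. $a,a',b',b$ occur in this order on the $\mathcal T$-path from $a$ to $b$, where $a=a'$ and $b'=b$ are allowed;
2. no node of $A$ lies strictly between $a'$ and $b'$ on this path;
3. the pairs $a'b'$ are distinct and form a tree $F'$ on $B$.

When $A$ contains every node, this is Brualdi's exchange for spanning trees. The general form lets us handle unobserved nodes.

### C. The three-node inequality

The following is our main result.

**Proposition 3.** For any two Gaussian trees, any $\lambda\in[0,1]$ and any $S,U\subseteq V$,

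$$C_\lambda(U\mid S)\ \le\ 18\,|U|\max_{T\subseteq V,\ |T|\le3}C_\lambda(T\mid S). \tag{3}$$

The maximizing triple may contain nodes outside $U$. Dividing by $\lambda$ and letting $\lambda\to0$ gives the same inequality for Kullback–Leibler (KL) distance.

The difficulty is that neither marginal on $U$ need be a tree. Adding the branching nodes of one tree can create new branching nodes in the other, and this can continue far beyond $|U|$. We therefore enlarge $U$ only twice, once in each tree. Proposition 2 then makes the first tree respect the required separations of the second, and Proposition 1 charges each shortened edge to two triples.

## IV. Chernoff information of few nodes

### A. Normalized Chernoff information and node selection

Fix $\lambda$ and put $S_0=\emptyset$. The *greedy rule* sets $S_{t+1}=S_t\cup T$, where $T$ maximizes $C_\lambda(T\mid S_t)$ over $|T|\le3$. Each step evaluates $O(N^3)$ determinants.

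**Proposition 4.** For any two Gaussian trees, the greedy rule satisfies

$$C_\lambda(S_t)\ge\big(1-e^{-t/(18u)}\big)C_\lambda(U) \tag{4}$$

for all $t\ge0$, $u\ge1$ and $|U|\le u$. Furthermore,

$$\frac{c_3}{3}\ge\frac1{54}\frac{c_u}{u}\quad(u\ge1),\qquad\qquad \frac{c_s}{s}\ge\frac1{91}\frac{c_u}{u}\quad(3\le s\le u). \tag{5}$$

If the rule is run for $t$ steps at each $\lambda\in\{1/L,\dots,(L-1)/L\}$, with $L$ even, then the best output has Chernoff information at least

$$(1-2/L)\big(1-e^{-t/(18u)}\big)c_u .$$

For a budget $s\ge3$, taking $t=\lfloor s/3\rfloor$ and $L=24$ finds at most $s$ nodes with Chernoff information at least $c_s/100$. For $0<\varepsilon<1$, taking $t=\lceil18u\ln(2/\varepsilon)\rceil$ and $L\ge4/\varepsilon$ attains $(1-\varepsilon)c_u$ with $O(u\ln(2/\varepsilon))$ nodes.

By (1), $C_\lambda$ is additive over generalized eigenvectors. So some scalar linear combination of three nodes has Chernoff information at least $c_3/3\ge c_u/(54u)$. Up to this constant, the advantage per measurement of a three-node scalar observation, found in [1] for one graft, holds for all pairs of trees.

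### B. Trees that differ in $k$ edges

For normalized trees, call an edge *shared* if it occurs in both trees with the same weight. Both trees have the same number $k$ of unshared edges. Trees connected by $g$ grafting operations, independent or not, have $k\le g$.

**Proposition 5.** There is an absolute constant $K$ such that any two normalized Gaussian trees with $k\ge1$ unshared edges each satisfy

$$CI(V)\le\min\{5,\ 2+K\sqrt{c_3}\}\;k\,c_3 \tag{6}$$

and

$$c_s\ge\big(1-e^{-\lfloor s/3\rfloor/(72k)}\big)\,CI(V). \tag{7}$$

The factor $2+K\sqrt{c_3}$ is close to $2$ whenever every triple is hard to distinguish, even if $CI(V)$ is large.

### C. Limits to further improvement

**Proposition 6.** The following hold for normalized Gaussian trees.

(a) There are pairs one graft apart with $c_2/c_3$ arbitrarily small.

(b) For every $k\ge1$, there is a family of pairs on $k+2$ nodes, $k$ grafts apart, along which $c_s/CI(V)\to(s-2)/k$ for all $3\le s\le k+2$.

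(c) For every $k\ge1$, there is a family of pairs with $k$ unshared edges along which $c_3\to0$ and $CI(V)/c_3\to2k$.

(d) Given two trees and $s$, finding a set that attains $c_s$ is NP-hard.

By (a), pairs cannot replace triples in (3), whatever the constant. By (b), the factor $18|U|$ cannot be lowered below $|U|-2$, the constant $54$ cannot be lowered below $3$, and (7) has the correct order. By (c), the constant $2$ in (6) is optimal.

Outside our model, there may be no useful reduction at all.

**Proposition 7.** For every even $N\ge4$, the ratio $c_{N-1}/CI(V)$ can be arbitrarily small in each of these classes:

(a) pairs of tree models with $\pm1$ variables and strictly positive probabilities;

(b) pairs of normalized Gaussian trees shifted to have unequal means;

(c) pairs of nonsingular zero-mean, unit-variance Gaussian distributions.

## V. Conclusion

The three-node reduction of [1] extends to all nonsingular zero-mean Gaussian trees as a bound on information per node. It remains valid after any set of observations, which yields a constant-factor algorithm for node selection. The number three, the linear dependence on $|U|$ and the limiting constant $2$ in (6) are optimal. We have not determined the best constant in (3), which lies between $1$ and $18$, or whether $CI(V)\le2k\,c_3$ holds for all normalized pairs.

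## Appendix A: Proof of Proposition 1

We may assume $A\cap S=\emptyset$. Put $\Sigma_0=\lambda\Sigma_1+(1-\lambda)\Sigma_2$. For $j=0,1,2$,

$$y^T\Sigma_{j,A|S}\,y=\min_z\ (y,z)^T\Sigma_{j,A\cup S}\,(y,z).$$

Hence $\Sigma_{0,A|S}\succeq\lambda\Sigma_{1,A|S}+(1-\lambda)\Sigma_{2,A|S}$. Since $|\Sigma_{j,A\cup S}|=|\Sigma_{j,S}||\Sigma_{j,A|S}|$, we obtain

$$C_\lambda(A\mid S)\ge\Phi_\lambda(\Sigma_{1,A|S},\Sigma_{2,A|S})\ge0. \tag{8}$$

Let $X,Y$ be the covariances of $(x_a,x_c)$ given $(x_b,x_S)$ under $\mathbf G_1,\mathbf G_2$, respectively. By (8) and concavity in $\lambda$,

$$C_\lambda(\{a,b,c\}\mid S)\ge C_\lambda(\{a,c\}\mid S\cup\{b\})\ge\Phi_\lambda(X,Y)\ge2\lambda\,\Phi_{1/2}(X,Y).$$

A common rescaling of the coordinates leaves $\Phi$ unchanged. So we may take $X$ with unit diagonal and correlation $r$, and $Y=\operatorname{diag}(p,q)$. Put $d=\sqrt{1-r^2}$ and $z=\sqrt{pq}$, so that $I_1(a;c\mid b,S)=-\ln d$. Three uses of the arithmetic–geometric mean inequality give

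$$e^{2\Phi_{1/2}(X,Y)}=\frac{d^2+z^2+p+q}{4dz}\ge\frac{2dz+2z}{4dz}=\frac{1+1/d}{2}\ge d^{-1/2}.$$

Thus $\Phi_{1/2}(X,Y)\ge I_1(a;c\mid b,S)/4$, which proves (2). ∎

## Appendix B: Proof of Proposition 2

Let $\delta_a$ be the unit vector of $\mathbb R^B$ at $a$. A list of $|B|-1$ pairs forms a tree on $B$ exactly when its vectors $\delta_a-\delta_b$ form a basis of the zero-sum subspace.

For each $ab\in F_1$, cut the $\mathcal T$-path from $a$ to $b$ at its interior nodes that belong to $A$. This gives nodes $a=z_0,z_1,\dots,z_m=b$, all in $B$, with

$$\delta_a-\delta_b=\sum_{i=1}^m(\delta_{z_{i-1}}-\delta_{z_i}).$$

The determinant of the vectors $(\delta_a-\delta_b)_{ab\in F_1}$, taken in the zero-sum subspace, is nonzero. Expand it by multilinearity. Some term is nonzero, and this term selects one segment $(a',b')=(z_{i-1},z_i)$ for each edge. The selected vectors form a basis, which gives property 3. Properties 1 and 2 hold by construction. ∎

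## Appendix C: Proof of Proposition 3

The cases $\lambda\in\{0,1\}$ and $U\subseteq S$ are trivial. Exchanging the trees if needed and replacing $U$ by $U\setminus S$, we may assume $0<\lambda\le1/2$ and $\emptyset\ne U\subseteq V'=V\setminus S$. Let $\gamma$ be the maximum in (3).

### A. Conditioning on $S$

With $\Sigma_0$ as in Appendix A, let $P_j=\mathcal N(0,\Sigma_{j,V'|S})$ for $j=0,1,2$. Let $h_j(A)$ be the differential entropy of its marginal on $A\subseteq V'$. Then

$$C_\lambda(A\mid S)=h_0(A)-\lambda h_1(A)-(1-\lambda)h_2(A). \tag{9}$$

For $j=1,2$, the inverse covariance of $P_j$ is a principal submatrix of $\Sigma_j^{-1}$, so its graph is a forest. Extend this forest to a tree $\mathcal T_j$ on $V'$. Then $P_j$ is Markov on $\mathcal T_j$. In this appendix, $I_1$ is always conditioned on $x_S$.

### B. Two standard facts

Let $F$ be a tree on a set $A$, with root $r$ and parent map $\pi$. For a distribution $P$ with entropy function $h$, put

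$$h^F=h(r)+\sum_{v\ne r}h(v\mid\pi(v))=\sum_{v\in A}h(v)-\sum_{ab\in F}I(a;b).$$

Then $h(A)\le h^F$, with equality if $P_A$ factorizes along $F$. If $R$ factorizes along $F$, expanding $\ln R$ gives the Chow–Liu identity

$$D(P_A\|R)=h^F-h(A)+D(P_r\|R_r)+\sum_{v\ne r}\mathbb E_P\,D\big(P_{v|\pi(v)}\,\|\,R_{v|\pi(v)}\big). \tag{10}$$

So $D(P_A\|R)\ge h^F-h(A)$, with equality for $R=P_r\prod_{v\ne r}P_{v|\pi(v)}$.

Next, let $Z$ be a nonempty set of nodes of a tree $\mathcal T$. Take the smallest subtree containing $Z$, and add to $Z$ the nodes of degree at least three in that subtree. Call the result the *closure* of $Z$. All leaves of the subtree lie in $Z$, so the closure has at most $2|Z|$ nodes.

The other nodes of the subtree have degree two. Suppressing them gives the *reduced tree* on the closure. Root it and list parents before children. The parent of $v$ separates $v$ from all other earlier nodes in $\mathcal T$. Hence a distribution that is Markov on $\mathcal T$ has a marginal on the closure that factorizes along the reduced tree.

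### C. The bound

Let $A$ be the closure of $U$ in $\mathcal T_2$, with reduced tree $F$. Let $B$ be the closure of $A$ in $\mathcal T_1$, with reduced tree $F_1$. Then

$$|A|\le2|U|,\qquad |B|\le4|U|,\qquad h_2(A)=h_2^F,\qquad h_1(B)=h_1^{F_1}.$$

*Step 1: separating the two-node terms.* Put $\Delta=h_1^F-h_1(A)$. From (9) and $h_0(A)\le h_0^F$,

$$\begin{aligned}C_\lambda(A\mid S)&\le h_0^F-\lambda h_1^F-(1-\lambda)h_2^F+\lambda\Delta\\&=C_\lambda(\{r\}\mid S)+\sum_{v\in A\setminus\{r\}}\big[C_\lambda(\{v,\pi(v)\}\mid S)-C_\lambda(\{\pi(v)\}\mid S)\big]+\lambda\Delta.\end{aligned} \tag{11}$$

Gains are nonnegative, so the right side is at most $|A|\gamma+\lambda\Delta$.

*Step 2: shortening the edges of $F_1$.* Apply Proposition 2 to $\mathcal T_2,A,B,F_1$, and let $F'$ be the resulting tree. For $ab\in F_1$, the chain rule gives

$$I_1(a;b)\le I_1(a';b)+I_1(a;b\mid a')\le I_1(a';b')+I_1(a';b\mid b')+I_1(a;b\mid a'). \tag{12}$$

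Here the term conditioned on $a'$ is omitted if $a'=a$, and the term conditioned on $b'$ is omitted if $b'=b$.

In each remaining conditional term, the conditioning node separates the other two in $\mathcal T_2$. By Proposition 1, each such term is at most $2\gamma/\lambda$. Therefore

$$\lambda\big(h_1^{F'}-h_1(B)\big)=\lambda\sum_{ab\in F_1}\big[I_1(a;b)-I_1(a';b')\big]\le4|B|\gamma. \tag{13}$$

*Step 3: returning from $B$ to $A$.* Let $R$ be the distribution on $B$ that factorizes along $F'$ and agrees with $P_1$ on every edge of $F'$. We claim that its marginal $R_A$ factorizes along $F$.

List $A$ with $F$-parents before children. Let $v\ne r$, and let $y\ne\pi(v)$ be an earlier node. Replace each edge of the $F'$-path from $v$ to $y$ by its $\mathcal T_2$-path. The resulting walk visits $\pi(v)$, because $\pi(v)$ separates $v$ from $y$ in $\mathcal T_2$.

By property 2 of Proposition 2, the node $\pi(v)\in A$ is interior to none of these pieces. It is therefore a node of the $F'$-path itself. So $\pi(v)$ separates $v$ in $F'$ from all other earlier nodes of $A$, and the Markov property of $R$ proves the claim.

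Now (10) and data processing give

$$\Delta\le D(P_{1,A}\|R_A)\le D(P_{1,B}\|R)=h_1^{F'}-h_1(B).$$

Combining this with (11) and (13),

$$C_\lambda(U\mid S)\le C_\lambda(A\mid S)\le(|A|+4|B|)\gamma\le18|U|\gamma.\qquad∎$$

## Appendix D: Proof of Proposition 4

Put $d_t=C_\lambda(U)-C_\lambda(S_t)$. By monotonicity and (3),

$$d_t\le C_\lambda(U\mid S_t)\le18u\,(d_t-d_{t+1}).$$

Hence $d_t\le(1-\frac1{18u})^tC_\lambda(U)$, which gives (4).

The remaining claims are trivial if $c_u=0$. Otherwise let $U$ and $\lambda^*\in(0,1)$ attain $c_u$. Taking $S=\emptyset$ and $\lambda=\lambda^*$ in (3) gives $c_u\le18u\,c_3$.

For $3\le s\le u$, take $t=\lfloor s/3\rfloor\ge s/5$ in (4). Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,

$$c_s\ge\frac{s}{90u+s}\,c_u\ge\frac{s}{91u}\,c_u.$$

Finally, round $\lambda^*$ toward $1/2$ to a grid point $\lambda$. If $\lambda^*\le1/2$, concavity and $C_1(U)=0$ give

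$$C_\lambda(U)\ge\frac{1-\lambda}{1-\lambda^*}\,c_u\ge(1-2/L)\,c_u.$$

The other case is symmetric. Apply (4) at this $\lambda$. ∎

## Appendix E: Proof of Proposition 5

*The constant $5$.* By symmetry, assume that $CI(V)$ is attained at some $\lambda\in(0,1/2]$. Follow Appendix C with $S=\emptyset$, $A=B=V$, $F=E_2$ and $F_1=E_1$.

Proposition 2 now gives a bijection $ab\mapsto a'b'$ from $E_1$ to $E_2$ that fixes every common edge. Thus

$$\Delta=\sum_{ab\in E_1}\big[I_1(a;b)-I_1(a';b')\big]$$

has at most $k$ nonzero terms. By (12) and (2), $\lambda\Delta\le4kc_3$. Single nodes and shared edges have $C_\lambda=0$, so the other terms in (11) total at most $kc_3$. Hence $CI(V)\le5kc_3$.

*The constant $2$.* Write $D(T)=D(f_{1,T}\|f_{2,T})$, and write $\tilde D(T)$ for the reverse distance. All single-node marginals agree, so (10) gives

$$D(V)=\sum_{ab\in E_1}\big[D(\{a',b'\})+I_1(a;b)-I_1(a';b')\big]. \tag{14}$$

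If $y$ separates $x$ from $z$ in $\mathbf G_2$, the same identity gives

$$D(\{x,y,z\})=I_1(x;z\mid y)+D(\{x,y\})+D(\{y,z\}).$$

By (12), each bracket in (14) is therefore at most $D(\{a,a',b\})+D(\{a',b',b\})$. The brackets of shared edges vanish, so

$$D(V)\le2k\max_{|T|\le3}D(T).$$

The same bound holds for $\tilde D$ by symmetry. In the notation of (1), $D+\tilde D=\sum_i(\cosh t_i-1)\ge\frac12\sum_it_i^2$. Thus (1) yields

$$CI(V)\le\frac{D(V)+\tilde D(V)}8\le\frac k4\Big(\max_{|T|\le3}D(T)+\max_{|T|\le3}\tilde D(T)\Big). \tag{15}$$

Suppose $c_3\le1$ and $|T|\le3$. The inequality $C_{1/2}(T)=\frac12\sum_i\ln\cosh(t_i/2)\le c_3$ forces $|t_i|=O(\sqrt{c_3})$. On this range,

$$\tfrac12(e^{\pm t}-1\mp t)\le\big(4+O(|t|)\big)\cdot\tfrac12\ln\cosh(t/2),$$

because the two functions have leading terms $t^2/4$ and $t^2/16$. Summing over $i$ bounds both $D(T)$ and $\tilde D(T)$ by $(4+O(\sqrt{c_3}))c_3$, with absolute constants. Now (15) gives the second bound in (6). For $c_3>1$, it follows from the first bound once $K\ge3$.

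*Inequality (7).* Let $U$ be the set of endpoints of unshared edges of either tree, so $|U|\le4k$. By [1, Proposition 1], the inverse covariance of a normalized tree has entry $-w/(1-w^2)$ at an edge of weight $w$. Its diagonal entries are $1+\sum w^2/(1-w^2)$, summed over incident edges.

Hence $\Sigma_1^{-1}-\Sigma_2^{-1}$ is supported on $U\times U$. The conditional law of the other nodes given $x_U$ is then the same in both trees, so $C_\lambda(U)=C_\lambda(V)$. Apply (4) with $u=4k$, $t=\lfloor s/3\rfloor$ and the optimal $\lambda$. ∎

## Appendix F: Proof of Proposition 6

(a) Join nodes $1,2$ with weight $1-\varepsilon$. Attach node $3$ with weight $1/2$, to node $1$ in $\mathbf G_1$ and to node $2$ in $\mathbf G_2$. The three-node formula of [1] gives $c_3=\frac12\ln(1+\varepsilon/6)$.

The pair $\{1,2\}$ has the same law in both trees. Each other pair has correlations $1/2$ and $(1-\varepsilon)/2$, so (1) gives $c_2=O(\varepsilon^2)$. Let $\varepsilon\to0$.

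*An expansion for the remaining parts.* Suppose all weights are $0$ or $w$, where $0<w\le1/(2N)$. Let $m(A)$ count the pairs in $A$ that form an edge of weight $w$ in exactly one tree. We claim that

$$CI(A)=\frac{w^2}{8}\,m(A)+O(N^3w^3), \tag{16}$$

with an absolute constant.

Indeed, $X_j=\Sigma_{j,A}-I$ has zero trace and Frobenius norm at most $Nw$. For $X_1$, $X_2$ and their convex combinations, $\ln|I+X|=-\frac12\|X\|_F^2+O(N^3w^3)$. Hence

$$C_\lambda(A)=\frac{\lambda(1-\lambda)}4\|X_1-X_2\|_F^2+O(N^3w^3).$$

Nonadjacent nodes have correlation at most $w^2$, so $\|X_1-X_2\|_F^2=2w^2m(A)+O(N^2w^3)$. Maximizing over $\lambda$ proves (16).

(b) Take adjacent nodes $p,q$ and $k$ leaves. Attach all leaves to $p$ in $\mathbf G_1$ and to $q$ in $\mathbf G_2$, with every weight equal to $w$. Then $m(V)=2k$, and $\max_{|A|\le s}m(A)=2(s-2)$ for $3\le s\le k+2$. Let $w\to0$ in (16).

(c) Take a node $o$ and nodes $a_i,b_i,p_i,q_i$ for $1\le i\le k$. Both trees contain the edges $oa_i$, $a_ip_i$ and $b_iq_i$. In addition, $\mathbf G_1$ contains $a_ib_i$ and $\mathbf G_2$ contains $p_iq_i$. All weights equal $w$.

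The $2k$ unshared edges are pairwise disjoint. Thus $m(V)=2k$ and $\max_{|T|\le3}m(T)=1$. Let $w\to0$.

(d) We reduce from deciding whether a graph $H$ has a clique of size $q\ge4$. Use one node for each vertex of $H$ and one for each edge. Join the node of an edge $xy$ to $x$ in $\mathbf G_1$ and to $y$ in $\mathbf G_2$, with weight $w=N^{-4}$. Complete these two forests to trees with edges of weight zero.

Put $M=\binom q2$ and $s=q+M$. By (16), for large $N$ every set attaining $c_s$ maximizes $m(A)$ subject to $|A|\le s$.

Suppose such a set contains $p$ vertices of $H$, spanning $\ell\le\binom p2$ edges of $H$. It contains at most $s-p$ edge nodes, so

$$m(A)\le\min\{2(s-p),\ s-p+\ell\}.$$

If $p>q$, the first bound is below $2M$. If $p<q$, the second is below $2M$, because $\binom p2-p<M-q$. If $p=q$, reaching $2M$ requires $\ell=M$.

Conversely, a $q$-clique together with its edge nodes has $m(A)=2M$. So the maximum of $m$ reaches $2M$ exactly when $H$ has a $q$-clique. ∎

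## Appendix G: Proof of Proposition 7

For (a) and (b), let the first tree be the path $1,2,\dots,N$, with weight $1-\varepsilon$ on the pairs $(1,2),(3,4),\dots,(N-1,N)$. Let the second be the path $2,3,\dots,N,1$, with weight $1-\varepsilon$ on $(2,3),(4,5),\dots,(N,1)$. All other weights are zero. We keep $N$ fixed and let $\varepsilon\to0$.

(a) Use uniform $\pm1$ variables with these edge correlations, but negate the weight of $(N,1)$. In the limit, the first model forces equality on each of its pairs. The second does the same, except that it forces $x_N=-x_1$. These constraints are inconsistent around the cycle, so the limiting supports are disjoint and $CI(V)\ge C_{1/2}(V)\to\infty$.

After any node is removed, the remaining constraints form a path and can all be satisfied. Some configuration then has positive limiting probability under both marginals. Hence $c_{N-1}$ stays bounded.

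(b) Use Gaussian variables with the original weights, with mean $0$ in the first model and mean $\mu=(1,0,\dots,0)$ in the second. The statistic $\sum_i(-1)^ix_i$ has variance $N\varepsilon$ in both models, and its two means differ by $1$. By data processing, $CI(V)\ge1/(8N\varepsilon)$.

For $|A|=N-1$, put $\bar\Sigma_A=(\Sigma_{1,A}+\Sigma_{2,A})/2$. Concavity in $\lambda$ and the Gaussian integral give

$$CI(A)\le2C_{1/2}(A)=2\Phi_{1/2}(\Sigma_{1,A},\Sigma_{2,A})+\tfrac14\mu_A^T\bar\Sigma_A^{-1}\mu_A.$$

The first term is $O(\ln(1/\varepsilon))$, since $|\Sigma_{j,A}|\ge\varepsilon^{N/2}$ and $|\bar\Sigma_A|\le1$.

The second term is bounded, because $\bar\Sigma_A$ has a nonsingular limit. To see this, extend a null vector $\alpha$ of the limit by zero at the missing node. It is a null vector of both limiting covariances, so $\alpha_i+\alpha_{i+1}=0$ around the whole cycle. One entry is zero, so $\alpha=0$. Therefore $c_{N-1}/CI(V)=O(\varepsilon\ln(1/\varepsilon))\to0$.

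(c) Take $\Sigma_1=I$. Let $\Sigma_2$ have unit diagonal and all other entries equal to $r$, with $r\downarrow-1/(N-1)$. Then $|\Sigma_2|\to0$ while $(\Sigma_1+\Sigma_2)/2\succeq I/2$, so $CI(V)\to\infty$. Every proper principal submatrix of $\Sigma_2$ has a positive definite limit, so $c_{N-1}$ stays bounded. ∎
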